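# AVERAGED PROJECTIONS ONTO SUPPORTING HALF-SPACES: LOCATION AND SHARP STABILITY OF THE LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which subgradient is found by an averaging procedure of Butnariu and Resmerita. Applied to the directional derivative, the procedure averages uniformly the projections onto all supporting half-spaces of a compact convex set $K\subset\mathbb R^n$, $n\ge2$. We prove that, for data in the unit ball and a fixed step parameter, the modulus of continuity of its limit with respect to $K$, in the Hausdorff metric, has the exact order $\varepsilon\sqrt{n\log(1/\varepsilon)}$ as $\varepsilon\to0$. The limit lies in the relative interior of $K$ whenever the initial point is outside the affine hull of $K$. Projecting onto a uniformly random *violated* supporting half-space multiplies the expected squared distance to $K$ by at most $1-1/n$, whatever the shape of $K$. For an arbitrary convex function, the output of the original procedure tends to the limit studied here as the sampling radius tends to zero.

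**Keywords:** Expected projection method, Subgradient, Steiner point, Hausdorff metric, Relative interior.

**Mathematics Subject Classifications 2020:** 90C25, 90C31, 52A20, 65K05

## 1. Introduction

The appendix of [4] describes how to compute a subgradient of a convex function $f:\mathbb R^n\to\mathbb R$ at a point $a$ from values of $f$ alone. With $B$ denoting the closed unit ball, the procedure is

$$\gamma^{k+1}=\gamma^k-\int_B\big(\langle\gamma^k,y\rangle-f(a+y)+f(a)\big)_+\frac{y}{|y|^2}\,dy. \tag{1.1}$$

At a kink of $f$ there are many subgradients. Our aim is to find out which of them is selected, and how far it moves when the data are perturbed.

Suppose that $f(a+y)-f(a)$ is positively homogeneous on $B$, or replace it by the directional derivative. It is then the support function $h_K$ of $K=\partial f(a)$, and (1.1) becomes

$$x^{k+1}=T_K(x^k):=x^k-n\tau\int_S\big(\langle x^k,u\rangle-h_K(u)\big)_+u\,d\sigma(u), \tag{1.2}$$

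where $\sigma$ is the uniform probability measure on the unit sphere $S$ and $\tau=\operatorname{vol}(B)/n$. We study (1.2) under the following conditions:

(i) $n\ge2$ and $K\subset\mathbb R^n$ is nonempty, compact and convex;

(ii) $\tau\in(0,2)$. We write $\beta=2-\tau$.

The value $\operatorname{vol}(B)/n$ satisfies (ii). The value $1/n$ gives the expected projection method of [3] for the supporting half-spaces of $K$. Convergence of such methods is well known [3], [4], [11]. We denote the limit by $R_K(x^0)$.

Our main question is the dependence of $R_K$ on $K$. The natural point of comparison is the metric projection $P_K$. If the Hausdorff distance $d_H(K,L)$ is at most $\varepsilon$, and $d_K$ denotes the distance to $K$, then

$$|P_Kx-P_Ly|^2\le|x-y|^2+2\varepsilon\,\big(d_K(x)+d_L(y)\big) \tag{1.3}$$

(see [10]). The resulting Hölder exponent $1/2$ cannot be improved (see also [1]). Theorem 3 shows that $R_K$ satisfies (1.3) with each term $2\varepsilon d$ replaced by a constant multiple of $n\varepsilon^2\log(1+2d/\varepsilon)$. Theorem 4 shows that both the logarithm and the factor $n$ are necessary. Thus the limit is almost Lipschitz in $K$, but it is not Lipschitz, even in the plane.

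Lipschitz selections and retractions can be built directly from the Steiner point [2], [13]. Our concern is with the point that an existing algorithm produces. We know of no earlier modulus of continuity for it.

The two maps also select different kinds of points. If $K$ is not a singleton, $P_K$ sends an open set of initial points to the relative boundary of $K$. Theorem 2 shows that, if $K$ has empty interior, $R_K$ sends every point outside $\operatorname{aff}K$ into the relative interior. This applies, for instance, to the subdifferential of a maximum of at most $n$ smooth convex functions.

The proofs rest on the observation that each step of (1.2) moves the iterate straight towards a point of $K$. This also gives a rate of convergence. The linear rates known for random and averaged projections depend on a condition number or a linear regularity constant [8], [11], [16], and such regularity is necessary when every iteration is counted [6]. It fails for the supporting half-spaces of a ball. Other approaches assume an interior point [12] or measure progress by the proportion of violated constraints [14]. Theorem 1 shows that, if only the draws of violated half-spaces are counted, the squared distance to every compact convex set decreases at least at the rate $1-1/n$. We make no claim about the cost of finding such half-spaces.

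The integration by parts behind the observation is classical for the Steiner point [15], and the point $q(x)$ below is a generalized Steiner point in the spirit of [5]. The mean width of the bodies $\operatorname{conv}(K\cup\{x\})$ was used in [9] to study steepest descent curves. A different construction of subgradients from directional derivatives, for two variables, is given in [7]. The Appendix returns to (1.1) for arbitrary convex functions.

## 2. Convergence analysis of the averaged and random projection methods

For $x\in\mathbb R^n$ write $d(x)=d_K(x)$ and

$$w_x(u)=\langle x,u\rangle-h_K(u),\qquad C(x)=\{u\in S:w_x(u)>0\},$$

$$p(x)=\sigma(C(x)),\qquad b(x)=\int_S w_x(u)_+\,u\,d\sigma(u).$$

For $x\notin K$ let $\nu=(x-P_Kx)/d(x)$. Then $w_x(\nu)=d(x)$ and

$$w_x(u)\le d(x)\langle\nu,u\rangle\le d(x),\qquad u\in S. \tag{2.1}$$

In particular, $0<p(x)\le1/2$. The *Averaged Projection Method* (APM) and the *Random Projection Method* (RPM) are the following procedures.

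**Step 0:** Choose $x^0\in\mathbb R^n$ and put $k=0$.

**Step (k+1):** In the APM, let $x^{k+1}=x^k-n\tau\,b(x^k)$. In the RPM, draw $u^k$ from $\sigma$, independently of the past, and let $x^{k+1}=x^k-w_{x^k}(u^k)_+u^k$. Increase $k$ by one and repeat.

**Theorem 1.** *Assume* (i) *and* (ii).

(a) *The APM converges to a point $R_K(x^0)\in K$. The map $R_K$ is a nonexpansive retraction onto $K$, and*

$$d(x^{k+1})\le\big(1-\tau p(x^k)\big)\,d(x^k). \tag{2.2}$$

(b) *The RPM converges almost surely to a point of $K$, along a path of expected length at most $2\sqrt n\,d(x^0)$. If $x^k\notin K$, then*

$$\mathbb E\big[d(x^{k+1})^2\mid x^k,\ u^k\in C(x^k)\big]\le\Big(1-\frac1n\Big)d(x^k)^2, \tag{2.3}$$

*with equality when $K$ is a singleton.*

**Proof:** Recall that the Steiner point of $K$ is $s(K)=n\int_Sh_K(u)u\,d\sigma$.

*Claim 1.* For $x\notin K$, the point $q(x)=p(x)^{-1}\int_{C(x)}\nabla h_K\,d\sigma$ belongs to $K$, and

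$$n\,b(x)=s\big(\operatorname{conv}(K\cup\{x\})\big)-s(K)=p(x)\big(x-q(x)\big). \tag{2.4}$$

The gradient $\nabla h_K$ exists almost everywhere and takes values in $K$, so $q(x)\in K$. The first equality holds because $h_K+(w_x)_+$ is the support function of $\operatorname{conv}(K\cup\{x\})$. If $F$ is Lipschitz and positively homogeneous, the divergence theorem on $B$ gives $n\int_SF(u)u\,d\sigma=\int_S\nabla F\,d\sigma$. Take $F=(w_x)_+$. Its gradient is almost everywhere equal to $x-\nabla h_K$ on $C(x)$ and to zero elsewhere on $S$. This proves the second equality.

Since $\langle\nu,x-z\rangle\ge d(x)$ for all $z\in K$, Claim 1 implies

$$\langle\nu,b(x)\rangle\ge\frac{p(x)\,d(x)}{n}. \tag{2.5}$$

*Claim 2.* Let $u$ be a random vector with law $\sigma$, and let $A,A'$ be bounded random variables with $|A-A'|\le\varepsilon$. For $x,y\in\mathbb R^n$ put $\delta=(\langle x,u\rangle-A)_+-(\langle y,u\rangle-A')_+$. Then

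$$\big|x-y-n\tau\,\mathbb E[\delta u]\big|^2\le|x-y|^2+n\tau\,\mathbb E\big[2\varepsilon|\delta|-\beta\delta^2\big], \tag{2.6}$$

$$|x-y-\delta u|^2\le|x-y|^2+2\varepsilon|\delta|-\delta^2. \tag{2.7}$$

For real $s,t$ we have $(s_+-t_+)(s-t)\ge(s_+-t_+)^2$. Therefore $\delta\langle x-y,u\rangle\ge\delta^2-\varepsilon|\delta|$, and (2.7) follows by expanding the square. For (2.6), we use in addition Bessel's inequality for the orthonormal functions $\sqrt n\,u_i$:

$$\big|\mathbb E[\delta u]\big|^2\le\frac1n\,\mathbb E\,\delta^2. \tag{2.8}$$

We now prove (a). By Claim 1, if $x^k\notin K$, then

$$x^{k+1}=(1-t_k)x^k+t_k\,q(x^k),\qquad t_k=\tau p(x^k)\in(0,1). \tag{2.9}$$

Convexity of $d$ gives (2.2). Inequality (2.6) with $A=A'=h_K(u)$ and $\varepsilon=0$ shows that $T_K$ is nonexpansive and that

$$|x^{k+1}-z|^2\le|x^k-z|^2-n\tau\beta\int_S(w_{x^k})_+^2\,d\sigma,\qquad z\in K.$$

Hence the sequence is bounded and the integrals tend to zero. Every accumulation point $x^*$ thus satisfies $w_{x^*}\le0$, that is, $x^*\in K$. Since $|x^k-x^*|$ is nonincreasing, $x^k\to x^*$. Being a pointwise limit of nonexpansive maps which fix $K$, the map $R_K$ is a nonexpansive retraction. We record that

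$$R_K\circ T_K=R_K,\qquad|R_K(x)-P_Kx|\le d(x). \tag{2.10}$$

For (b), write $x=x^k\notin K$, and abbreviate $w=w_x(u^k)_+$, $d=d(x)$, $p=p(x)$, $b=b(x)$. By (2.1), $w^2\le dw\langle\nu,u^k\rangle$. Consequently,

$$d(x^{k+1})^2\le|x^{k+1}-P_Kx|^2=d^2-2dw\langle\nu,u^k\rangle+w^2\le d^2-dw\langle\nu,u^k\rangle .$$

Averaging over $C(x)$ and using (2.5) gives (2.3). All these inequalities are equalities for a singleton.

From any point outside $K$, a nonzero step eventually occurs almost surely. After $j$ nonzero steps, or on reaching $K$ if this happens earlier, the expected squared distance is therefore at most $(1-1/n)^jd(x^0)^2$. By (2.7), the distance to each point of $K$ is nonincreasing along every path. Almost sure convergence follows.

Finally, averaging the last display over $S$ and applying Jensen's inequality, we get

$$\mathbb E\big[d(x^{k+1})\mid x^k\big]\le d-\tfrac12\langle\nu,b\rangle\le\Big(1-\frac{p}{2n}\Big)d. \tag{2.11}$$

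The expected length of the step is

$$\mathbb Ew\le(p\,\mathbb Ew^2)^{1/2}\le\big(p\,d\,\langle\nu,b\rangle\big)^{1/2}\le\sqrt n\,\langle\nu,b\rangle .$$

Summing the first inequality in (2.11) gives the bound on the length. $\square$

No other sampling distribution $\mu$ improves the factor in (2.3) for all sets. Indeed, a factor $\theta$ for $K=\{0\}$ means that $\int\langle x,u\rangle_+^2\,d\mu\ge(1-\theta)\,\mu\{u:\langle x,u\rangle>0\}$ for all $x\in S$. Integrating over $x$ gives $\theta\ge1-1/n$.

## 3. The location of the limit

In this section we use (2.9) to show that, seen from the iterate and at the appropriate scale, $K$ expands in all directions of its affine hull.

**Theorem 2.** *Assume* (i) *and* (ii). *If $x^0\notin\operatorname{aff}K$, then $R_K(x^0)$ belongs to the relative interior of $K$.*

**Proof:** The APM commutes with translations, so we may assume that $V=\operatorname{aff}K$ is a linear subspace. The case $V=\{0\}$ is trivial. Write $x^k=\xi^k+\eta^k$ with $\xi^k\in V$ and $\eta^k\perp V$. By (2.9), $\eta^{k+1}=(1-t_k)\eta^k\ne0$. Since $\eta^k\to0$, we have $\sum_kt_k=\infty$.

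Define

$$K_k=\frac{K-\xi^k}{|\eta^k|}\subset V,\qquad q_k=\frac{q(x^k)-\xi^k}{|\eta^k|}\in K_k,$$

and let $h_k$ be the support function of $K_k$ on $V$. By (2.9), $K_{k+1}=(K_k-t_kq_k)/(1-t_k)$. Hence

$$h_{k+1}(v)-h_k(v)=\frac{t_k}{1-t_k}\big(h_k(v)-\langle q_k,v\rangle\big)\ge0,\qquad v\in V. \tag{3.1}$$

Thus all the sets $K_k$ contain one fixed ball of $V$. Let $y_0$ be its center and $r>0$ its radius, and put $M=|y_0|$. For unit vectors $v\in V$ we have $h_k(v)\ge\langle y_0,v\rangle+r\ge-M$.

*Claim 3.* There is $c>0$ such that $h_k(v)-\langle q_k,v\rangle\ge c$ for all $k$ and all unit vectors $v\in V$.

Fix $k$ and $v$, and write $h=h_k$, $p=p(x^k)$. Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. Its component $g$ in $V$ and the number $\zeta=\langle Z,\eta^k\rangle/|\eta^k|$ are independent, and

$$w_{x^k}(Z)=|\eta^k|\big(\zeta-h(g)\big).$$

Let $\phi$ be the density of $g$ and let $\Psi(s)=\mathbb P(\zeta>s)$. Put $e(g)=h(v)-\langle\nabla h(g),v\rangle\ge0$. The definition of $q(x^k)$ gives

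$$p\,\big(h(v)-\langle q_k,v\rangle\big)=\int_Ve(g)\,\Psi(h(g))\,\phi(g)\,dg=:I. \tag{3.2}$$

Let $Q=\sqrt{2n}$ and $D=\{g\in V:|g|\le Q,\ h(g)\le Q\}$. The event $\{|Z|\le Q\}$ has probability at least $1/2$. It is independent of the event $\{\zeta>h(g)\}$, which depends only on $Z/|Z|$ and has probability $p$. When both occur, $g\in D$. Hence $\int_D\phi\ge p/2$.

For $g\in D$ consider the Lipschitz function

$$F(t)=h(g-tv)-h(g)+t\,h(v).$$

It satisfies $F(0)=0$, and $F'(t)=e(g-tv)$ for almost all $(g,t)$. Since $h(g-tv)\ge\langle y_0,g-tv\rangle$, we have $F(t)\ge tr-(M+1)Q$ for $t\ge0$. So $F(\lambda)\ge1$ for $\lambda=((M+1)Q+1)/r$. Moreover, for $0\le t\le\lambda$,

$$h(g-tv)\le Q+\lambda M+F(t),\qquad\phi(g-tv)\ge\kappa\,\phi(g),$$

where $\kappa=\exp(-Q\lambda-\lambda^2/2)$. Replace $g$ by $g-tv$ in (3.2), integrate over $t\in[0,\lambda]$, and discard the points $g\notin D$. This yields

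$$\lambda I\ge\kappa\int_D\phi(g)\int_0^\lambda\Psi\big(Q+\lambda M+F(t)\big)F'(t)\,dt\,dg\ge\kappa\,\Psi(Q+\lambda M+1)\,\frac p2 .$$

The constants depend on neither $k$ nor $v$, so Claim 3 is proved.

By (3.1) and Claim 3, $h_k(v)\ge-M+c\sum_{j<k}t_j$ for all unit vectors $v\in V$. For some $k$ the right-hand side exceeds $2$. Then $K$ contains the ball of $V$ with center $\xi^k$ and radius $2|\eta^k|$. In particular, $P_Kx^k=\xi^k$ and $d(x^k)=|\eta^k|$. By (2.10), the point $R_K(x^0)=R_K(x^k)$ is within $|\eta^k|$ of $\xi^k$. It therefore lies in the relative interior of $K$. $\square$

## 4. Stability analysis of the limit

We now compare runs of the same method on two sets. Recall that $d_H(K,L)=\max_S|h_K-h_L|$.

**Theorem 3.** *Assume* (ii). *Let $K,L$ satisfy* (i) *and $d_H(K,L)\le\varepsilon$, where $\varepsilon>0$. Let $\{x^k\}$ and $\{y^k\}$ be generated for $K$ and $L$ from $x$ and $y$, respectively, and put*

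$$\Lambda=\log\Big(1+\frac{2d_K(x)}\varepsilon\Big)+\log\Big(1+\frac{2d_L(y)}\varepsilon\Big).$$

*For the APM,*

$$|x^k-y^k|^2\le|x-y|^2+\frac{9n}{4\beta}\,\varepsilon^2\Lambda .$$

*For the RPM, with the same directions $u^k$ in both runs,*

$$\mathbb E|x^k-y^k|^2\le|x-y|^2+\frac{9n}2\,\varepsilon^2\Lambda .$$

*Both estimates hold for every $k$ and for the limits.*

**Proof:** For $t\ge0$ define

$$G(t)=\log\Big(1+\frac{\beta t}\varepsilon\Big),\qquad\chi(t)=\frac{9\varepsilon^2t}{4(\varepsilon+\beta t)}=\frac{9\varepsilon^2}{4\beta}\,t\,G'(t).$$

The function $\chi$ is increasing and $\chi(0)=0$. Since $(2\varepsilon-\beta t)(\varepsilon+\beta t)\le9\varepsilon^2/4$, we have $2\varepsilon t-\beta t^2\le\chi(t)$.

Let $d_k,C_k,p_k$ denote $d(x^k),C(x^k),p(x^k)$, and let primes denote the corresponding objects for $y^k$ and $L$. Apply Claim 2 at $x^k,y^k$ with $A=h_K(u)$ and $A'=h_L(u)$. By (2.1), $|\delta|\le\max\{d_k\mathbf 1_{C_k},d_k'\mathbf 1_{C_k'}\}$. Therefore

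$$2\varepsilon|\delta|-\beta\delta^2\le\chi(d_k)\mathbf 1_{C_k}+\chi(d_k')\mathbf 1_{C_k'}.$$

For the APM, (2.6) now gives

$$|x^{k+1}-y^{k+1}|^2\le|x^k-y^k|^2+n\tau\big(p_k\chi(d_k)+p_k'\chi(d_k')\big).$$

By (2.2) and the concavity of $G$, we have $G(d_{k+1})\le G(d_k)-\tau p_kd_kG'(d_k)$. In other words,

$$\tau p_k\chi(d_k)\le\frac{9\varepsilon^2}{4\beta}\big(G(d_k)-G(d_{k+1})\big). \tag{4.1}$$

The same holds with primes. The sums telescope, and $G(d_0)+G(d_0')\le\Lambda$.

For the RPM, take $\beta=1$ in $G$ and $\chi$. By (2.7), the conditional expected increase of $|x^k-y^k|^2$ is at most $p_k\chi(d_k)+p_k'\chi(d_k')$. By (2.11) and concavity,

$$p_k\chi(d_k)\le\frac{9n\varepsilon^2}2\,\mathbb E\big[G(d_k)-G(d_{k+1})\mid x^k\big].$$

Take expectations and sum. The estimate for the limits follows by bounded convergence. $\square$

For the APM this bound has the correct order. Define

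$$\omega(\varepsilon)=\sup\big\{|R_K(x)-R_L(x)|:\ x\in B,\ K,L\subset B,\ d_H(K,L)\le\varepsilon\big\},$$

where $K$ and $L$ satisfy (i).

**Theorem 4.** *For every fixed $n\ge2$ and $\tau\in(0,2)$,*

$$\frac18\le\liminf_{\varepsilon\to0}\frac{\omega(\varepsilon)}{\varepsilon\sqrt{n\log(1/\varepsilon)}}\le\limsup_{\varepsilon\to0}\frac{\omega(\varepsilon)}{\varepsilon\sqrt{n\log(1/\varepsilon)}}\le\frac3{\sqrt{2\beta}} .$$

**Proof:** The upper bound follows from Theorem 3, because $\Lambda\le2\log(1+4/\varepsilon)$.

For the lower bound we use a very obtuse wedge. The iterate approaches its tip through about $\log(1/\varepsilon)$ scales of distance, and at each scale a perturbation of the tip pushes it sideways. Asymptotic notation refers to $\varepsilon\to0$, with constants that may depend on $n$ and $\tau$. Put

$$\ell=\log\frac1\varepsilon,\qquad\alpha=\frac3{\sqrt\ell},\qquad\rho=\varepsilon^{2/3},\qquad v=\frac{\sqrt n\,\varepsilon}\alpha\,e_1,\qquad x=\rho\,e_n .$$

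Let $W=\{u\in\mathbb R^n:|u_1|\le u_n\tan\alpha\}$, with polar cone $W^\circ$. Define

$$K=\operatorname{conv}\big((v+\varepsilon B)\cup\{-v\}\big)+\big(W^\circ\cap\tfrac12B\big),$$

and let $L$ be the image of $K$ under the reflection which changes the sign of the first coordinate. For small $\varepsilon$, both sets lie in $B$. On $S$,

$$h_K(u)=F(u)+\tfrac12\operatorname{dist}(u,W),\qquad F(u)=\max\{\langle v,u\rangle+\varepsilon,\,-\langle v,u\rangle\}\ge0 .$$

It follows that

$$h_K(u)-h_L(u)=\operatorname{sign}(u_1)\min\{2|v||u_1|,\varepsilon\}. \tag{4.2}$$

So $d_H(K,L)\le\varepsilon$. By symmetry, $\omega(\varepsilon)\ge2\langle R_K(x),e_1\rangle$.

Write $(u_1,u_n)=(r\sin\theta,r\cos\theta)$. Under $\sigma$, the angle $\theta$ is uniform and independent of $r$. We have

$$\mathbb Er^2=\frac2n,\qquad\mathbb Er^4=\frac8{n(n+2)},\qquad\sigma\{r\le t\}=O(t^2).$$

Up to a null set, $W\cap S=\{|\theta|\le\alpha\}$, which has measure $\alpha/\pi$. On this set $|\langle v,u\rangle|\le\sqrt n\,\varepsilon$ and $F\le(1+\sqrt n)\varepsilon$.

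We compare $T_K$ with the affine map

$$U(z)=z-n\tau\int_{W\cap S}\big(\langle z,u\rangle-F(u)\big)u\,d\sigma .$$

By symmetry, $U$ preserves the plane spanned by $e_1$ and $e_n$. On that plane it acts by

$$U(z)_i-m_i=(1-n\tau\lambda_i)(z_i-m_i),\qquad i\in\{1,n\},$$

where $\lambda_i=\int_{W\cap S}u_i^2\,d\sigma$ and $m_i=\lambda_i^{-1}\int_{W\cap S}Fu_i\,d\sigma$. Explicitly,

$$\lambda_1=\frac{\alpha-\sin\alpha\cos\alpha}{n\pi}\sim\frac{2\alpha^3}{3n\pi},\qquad\lambda_n=\frac{\alpha+\sin\alpha\cos\alpha}{n\pi}\sim\frac{2\alpha}{n\pi}.$$

The bounds on $F$ give $0\le m_n=O(\varepsilon)$.

*Claim 4.* We have $\big(\tfrac1{10}-o(1)\big)\varepsilon\sqrt{n\ell}\le m_1\le|v|$.

Put $Y=\sqrt n\,|u_1|/\alpha$. By symmetry and (4.2),

$$\lambda_1m_1=\frac12\int_{W\cap S}\min\{2|v||u_1|,\varepsilon\}\,|u_1|\,d\sigma=\frac{\varepsilon\alpha}{2\sqrt n}\int_{W\cap S}\min\{2Y^2,Y\}\,d\sigma .$$

The first integral shows that $m_1\le|v|$. The mean of $Y^2$ over $W\cap S$ tends to $2/3$, and the mean of $Y^4$ is at most $8/5$. Since $\min\{2Y^2,Y\}\ge Y^2-Y^4/6$ for $Y\ge0$, the mean of the last integrand is at least $2/5-o(1)$. Hence $m_1\ge(3/10-o(1))\sqrt n\,\varepsilon/\alpha$, which proves Claim 4.

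Let $z^k=U^k(x)$. For small $\varepsilon$,

$$z_1^k=m_1\big(1-(1-n\tau\lambda_1)^k\big)\in[0,|v|],\qquad z_n^k=m_n+(\rho-m_n)(1-n\tau\lambda_n)^k\in[0,\rho].$$

Let $N$ be the first index with $z_n^N\le\varepsilon\ell^{1/3}$. Since $m_n=O(\varepsilon)$ and $\lambda_n\to0$, we have $Nn\tau\lambda_n\sim\ell/3$. Therefore $N=O(\ell/\alpha)$ and $Nn\tau\lambda_1\sim\ell\alpha^2/9=1$. By Claim 4,

$$z_1^N\ge\Big(\frac{1-e^{-1}}{10}-o(1)\Big)\varepsilon\sqrt{n\ell}. \tag{4.3}$$

*Claim 5.* Uniformly for $k<N$, we have $|T_K(z^k)-U(z^k)|=O(\varepsilon\alpha\ell^{-2/3}+\rho^2)$.

With $w=w_{z^k}$, the left-hand side is at most

$$n\tau\int_{W\cap S}(-w)_+\,d\sigma+n\tau\int_{S\setminus W}w_+\,d\sigma .$$

On $W\cap S$ we have $w\ge\varepsilon\ell^{1/3}u_n-c\varepsilon$, where $c=1+2\sqrt n$. The first integrand is thus at most $c\varepsilon$, and it vanishes unless $r\le2c\ell^{-1/3}$. That part of $W\cap S$ has measure $O(\alpha\ell^{-2/3})$.

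Since $|z^k|\le2\rho$ and $F\ge0$, we also have $w\le2\rho-\frac12\operatorname{dist}(u,W)$. The second integrand is thus at most $2\rho$, and it vanishes unless $u$ is within $4\rho$ of one of the two hyperplanes bounding $W$. Such vectors form a set of measure $O(\rho)$. This proves Claim 5.

Since $T_K$ is nonexpansive, the errors in Claim 5 add up to

$$|T_K^N(x)-z^N|=O\big(\varepsilon\ell^{1/3}+\rho^2\ell^{3/2}\big)=O(\varepsilon\ell^{1/3}).$$

The point $z_1^Ne_1$ belongs to the segment $[-v,v]\subset K$, so $d(z^N)\le\varepsilon\ell^{1/3}$. By (2.10) and the nonexpansiveness of $R_K$,

$$|R_K(x)-z^N|\le|T_K^N(x)-z^N|+2d(z^N)=O(\varepsilon\ell^{1/3}).$$

Together with (4.3), this gives

$$\omega(\varepsilon)\ge\Big(\frac{1-e^{-1}}5-o(1)\Big)\varepsilon\sqrt{n\ell},$$

and $(1-e^{-1})/5>1/8$. $\square$

We add two remarks on the scope of these results.

(i) Every set satisfying condition (i) of Section 1 is the subdifferential of its support function at the origin. Theorems 3 and 4 therefore apply to (1.1) itself, for sublinear $f$ and $a=0$.

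(ii) The lower bound concerns the APM with the uniform measure. We do not know whether the logarithm is needed for the RPM, or whether another weight on the directions can remove it.

## 5. Appendix: The procedure for an arbitrary convex function

Let $f:\mathbb R^n\to\mathbb R$ be convex, $a\in\mathbb R^n$ and $K=\partial f(a)$. Fix a sampling radius $r>0$. For $y$ uniformly distributed in $B$, put

$$u=\frac y{|y|},\qquad A=\frac{f(a+ry)-f(a)}{r|y|},$$

and consider the iteration

$$\gamma^{k+1}=\gamma^k-n\tau\,\mathbb E\big[(\langle\gamma^k,u\rangle-A)_+u\big]. \tag{5.1}$$

For $r=1$ and $\tau=\operatorname{vol}(B)/n$, this is exactly (1.1). Choose $\varepsilon>0$ such that

$$\frac{f(a+ru)-f(a)}r\le h_K(u)+\varepsilon\quad\text{for all }u\in S.$$

Difference quotients of $f$ are monotone, so $h_K(u)\le A\le h_K(u)+\varepsilon$. By Dini's theorem, $\varepsilon$ can be taken to tend to zero with $r$.

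**Proposition.** *For $n\ge2$ and $\tau\in(0,2)$, the sequence (5.1) converges to some $\gamma^*\in K$, and*

$$|\gamma^*-R_K(\gamma^0)|\le4n\varepsilon+\frac4\beta\,\varepsilon\sqrt{n\Lambda_0},\qquad\Lambda_0=\log\Big(1+\frac{2d_K(\gamma^0)}\varepsilon\Big).$$

*In particular, $\gamma^*\to R_K(\gamma^0)$ as $r\to0$. If $\gamma^0\notin\operatorname{aff}K$, then $\gamma^*$ lies in the relative interior of $\partial f(a)$ for all sufficiently small $r$.*

**Proof:** Put $s_k=(\langle\gamma^k,u\rangle-A)_+$. Claim 2, with equal data, gives

$$|\gamma^{k+1}-z|^2\le|\gamma^k-z|^2-n\tau\beta\,\mathbb Es_k^2,\qquad z\in K.$$

Every accumulation point therefore satisfies the subgradient inequality near $a$, and so belongs to $K$. Convergence follows as in Theorem 1.

Write $d_k=d(\gamma^k)$ and $p_k=p(\gamma^k)$, and let $m$ be the first index with $d_m\le2n\varepsilon$. Let $k<m$, and let $\nu$ be the unit vector in (2.1) at $\gamma^k$. We have $s_k\le(w_{\gamma^k})_+$, so $s_k$ vanishes outside $C(\gamma^k)$ and $s_k^2\le d_ks_k\langle\nu,u\rangle$. Expanding $|\gamma^{k+1}-P_K\gamma^k|^2$ and using (2.8), we get

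$$d_{k+1}^2\le d_k^2-n\tau\beta\,d_k\,\mathbb E\big[s_k\langle\nu,u\rangle\big].$$

On $C(\gamma^k)$ we have $s_k\ge w_{\gamma^k}-\varepsilon$ and $0<\langle\nu,u\rangle\le1$. By (2.5), the last expectation is at least $p_k(d_k/n-\varepsilon)\ge p_kd_k/(2n)$. Hence $d_{k+1}^2\le\exp(-\beta\tau p_k/2)\,d_k^2$.

If $m\ge1$, then $d_{m-1}>2n\varepsilon$, $\tau p_{m-1}\le1$ and $\Lambda_0>2$. Therefore

$$\sum_{k<m}\tau p_k\le1+\frac4\beta\log\frac{d_0}{2n\varepsilon}\le\frac{5\Lambda_0}\beta .$$

The outer inequality is trivial for $m=0$.

Let $x^k=T_K^k(\gamma^0)$. Apply (2.6) to $x^k$ and $\gamma^k$, with data $h_K(u)$ and $A$. The integrand $2\varepsilon|\delta|-\beta\delta^2$ is at most $\varepsilon^2/\beta$ on $C(\gamma^k)$, and at most $\chi(d(x^k))\mathbf 1_{C(x^k)}$ elsewhere. Summing and using (4.1), we obtain

$$|x^m-\gamma^m|^2\le\frac{9n}{4\beta}\varepsilon^2\Lambda_0+\frac{5n}{\beta^2}\varepsilon^2\Lambda_0\le\frac{16n}{\beta^2}\varepsilon^2\Lambda_0 .$$

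Both $\gamma^*$ and $R_K(\gamma^m)$ lie within $d_m\le2n\varepsilon$ of $P_K\gamma^m$. Also,

$$|R_K(\gamma^m)-R_K(\gamma^0)|=|R_K(\gamma^m)-R_K(x^m)|\le|\gamma^m-x^m|.$$

This proves the estimate. The last assertion follows from Theorem 2, because $\gamma^*\in K$. $\square$
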